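# High-dimensional Nonparametric Contextual Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwazaki, Komiyama and Imaizumi (2025) gave no-regret guarantees for kernel contextual bandits whose dimension $d$ is polynomial in the horizon $T$. Their contexts have independent coordinates after whitening, and their number of arms $K$ is bounded. We determine how far these guarantees can be improved when $K$ grows. We prove a regret lower bound that holds for every correlation between the contexts of different arms. Under a regularity condition on the coordinates, we match it up to logarithms for all $K\le T$; the rate is at most $K^{1/4}T^{3/4}$. We then construct contexts with the same low-order moments, and the same leading kernel eigenvalues up to constants, for which the regret is $\Omega(K^{1/2}T^{3/4})$. This is linear at $K=\sqrt T$. The matching upper bound rests on a sharp, dimension-free potential inequality for polynomials under product measures.

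## 1. Introduction

In a contextual bandit problem, a learner sees a feature vector for each of $K$ arms, selects one arm, and observes only its reward. Kernel models allow nonlinear rewards, but their usual guarantees deteriorate quickly with the dimension. Iwazaki, Komiyama and Imaizumi (2025), henceforth IKI, avoid this through assumptions on the context distribution. Each arm has its own reward function. Its whitened context has independent coordinates, while the contexts of different arms may be correlated arbitrarily.

IKI take $K=O(1)$. The bound in their proof is linear in $K$, and for inner-product kernels it is vacuous once $K\ge T^{1/10}$. The best one could hope for is that $K$ arms behave like $K$ regression problems with $T/K$ samples each. The obstacle is covariate shift. A typical arm is observed on a $1/K$ fraction of its contexts, and this fraction depends on the policy and on the other arms. Standard methods pay a power of $K$ or of $d$ for the shift.

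We show that this hope is correct for independent coordinates, and that it can fail when independence holds only up to a fixed order. Our contributions are as follows.

- **Minimax regret with many arms.** For covariances of rank $r$, let
$$\rho(n)=\max_{j\in\{0,1,2,\dots\}}\min\bigl\{\sqrt{r^j/n},\ d^{-j/2}\bigr\}. \tag{1}$$
We prove a lower bound $\tilde\Omega(T\rho(T/K))$ and a matching upper bound (Theorems 4.5 and 4.6). Both hold for every correlation across arms.

- **A separating example.** For every $s$, we give $2s$-wise independent sign contexts with regret $\Omega(K^{1/2}T^{3/4})$ at $T\asymp d^{2s}$ (Theorem 4.8). Up to constants, their kernel spectrum is a truncation of the spectrum for independent signs. With $K=\sqrt T$ arms, the two regrets are $\Omega(T)$ and $\tilde O(T^{7/8})$.

- **A dimension-free potential inequality.** For degree-$k$ polynomials and sampling measures of density at most $\Lambda$, the elliptical potential in operator norm is $O(\log^{k+1}(\Lambda T))$ in every dimension (Theorem 4.4). The exponent is optimal.

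The upper bound uses one condition that IKI do not impose (Assumption 4.2), and its algorithm is not computationally efficient.

Section 2 describes the problem and Section 3 the algorithm. Section 4 states the results, and Section 5 concludes. The appendices contain complete proofs.

### 1.1. Related work

**High-dimensional kernel regression:** Low-degree polynomials govern kernel regression when the sample size is polynomial in $d$ (Liang, Rakhlin and Zhai, 2020; Ghorbani et al., 2021). For $r=d$, the function $\rho^2$ has the exponents that Lu et al. (2023) found for regression on the sphere. The shape of (1) is therefore known. Our question is whether it survives bandit sampling with many arms.

**Dependence on the number of arms:** Dimension-free $T^{3/4}$ rates go back to Abe, Biermann and Long (2003). SquareCB with online gradient descent (Foster and Rakhlin, 2020) gives $\tilde O(K^{3/4}T^{3/4})$ in the present model. Agarwal et al. (2012) showed that realizability alone does not remove a polynomial dependence on $K$. Our example embeds a construction of their type, with one bandit per context, into a code.

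**Misspecification and covariate shift:** Approximation error is in general amplified by $\sqrt K$ or by the square root of the feature dimension (Foster and Rakhlin, 2020; Lattimore, Szepesvári and Weisz, 2020). Amortila, Cao and Krishnamurthy (2024) avoid amplification, but retain the density ratio in the statistical error. Maran and Szepesvári (2026) obtain polylogarithmic amplification for kernel optimization in fixed dimension. The coverability argument of Xie et al. (2023) applies to any function class and costs a power of the density ratio. Theorem 4.4 costs only a power of its logarithm. We know of no earlier dimension-free inequality of this form.

## 2. Preliminary

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, $\nu(f)=\int f\,d\nu$, $x_S=\prod_{j\in S}x_j$, and $L=\log(eKT)$. For a function, $\|\cdot\|_q$ is its $L^q$ norm. Positive constants $c,C$ may change between occurrences. They depend on the fixed model parameters, and never on $d,r,K,T$ or the correlation across arms. A tilde hides powers of $L$.

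### 2.2. Problem setup

Let $K,T\ge2$. In round $t$, the learner sees $(X^{(i)}(t))_{i\in[K]}$, drawn independently of the past from a fixed joint law. It selects $I(t)$ and observes
$$Y(t)=f_*^{(I(t))}(X^{(I(t))}(t))+\xi(t).$$
The noise variables are independent of each other and of the contexts, with mean zero and variance at most $\sigma^2$, where $\sigma>0$. The regret is
$$R(T)=\sum_{t=1}^T\mathbb E\Bigl[\max_i f_*^{(i)}(X^{(i)}(t))-f_*^{(I(t))}(X^{(I(t))}(t))\Bigr].$$
For a fixed context law and $N(0,\sigma^2)$ noise, $R^*(T)$ is the minimax regret over the reward functions allowed by Assumption 4.1(i). In this definition the policy may know the context law.

We also consider the *common-reward model*, in which all arms share one reward function and one marginal context law. To treat both models together, give arm $i$ a label $a(i)\in[M]$. In IKI's model, which is our default, $M=K$ and $a(i)=i$. In the common-reward model, $M=1$.

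## 3. Optimism in the Average Reward

The algorithm takes finite function classes $\mathcal F_1,\dots,\mathcal F_M$ and parameters $\eta,\epsilon,H>0$. Let
$$\psi(u)=\operatorname{sgn}(u)\log(1+|u|+u^2/2).$$
This function is odd and satisfies $e^{\psi(u)}\le1+u+u^2/2$. Let $D_{t,a}$ be the list of context–reward pairs collected before round $t$ from arms with label $a$. Define
$$S_{t,a}(f,f')=\sum_{(x,y)\in D_{t,a}}\psi\bigl(\eta[(f(x)-y)^2-(f'(x)-y)^2]\bigr),\qquad \beta_{t,a}=H+2\eta\epsilon^2|D_{t,a}|.$$

**Algorithm 1.** In each round $t$:

1. For each $a$, let $\mathcal C_{t,a}=\{f\in\mathcal F_a:S_{t,a}(f,f')\le\beta_{t,a}\text{ for all }f'\in\mathcal F_a\}$. If this set is empty, use $\mathcal F_a$.
2. Choose $(f_{t,a})_a\in\prod_a\mathcal C_{t,a}$ to maximize $\sum_{t'<t}\max_i f_{t,a(i)}(X^{(i)}(t'))$.
3. Observe the contexts and play $I(t)\in\arg\max_i f_{t,a(i)}(X^{(i)}(t))$.

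The optimistic functions are selected before the current contexts are seen, as in GOLF (Jin, Liu and Miryoosefi, 2021). The pairwise tests follow Audibert and Catoni (2011), and require only finite noise variance.

## 4. Theoretical Analysis

### 4.1. Assumptions and kernels

Throughout, $T\le d^{1/\tau}$ for a fixed $\tau>0$. The first assumption is IKI's, with a rank parameter added. Taking $r=d$ imposes no rank restriction.

**Assumption 4.1 (Basic condition).** For every arm $i$:

(i) $\|f_*^{(i)}\|_{\mathcal H}\le B$, where $\mathcal H$ is the reproducing kernel Hilbert space of the kernel $\kappa$ below.

(ii) $X^{(i)}=(\Sigma^{(i)})^{1/2}Z^{(i)}$, where $\|\Sigma^{(i)}\|_{\rm op}\le1$ and the range of $\Sigma^{(i)}$ lies in a known subspace of dimension $r\in[d]$.

(iii) The coordinates of $Z^{(i)}$ are independent, centered, of unit variance, and bounded in absolute value by $b$.

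Call a compactly supported probability measure $\mu$ on $\mathbb R$ *$A$-regular* if
$$\sup_{\operatorname{supp}\mu}p^2\le A^n\mu(p^2)\quad\text{for all }n\ge0\text{ and all polynomials }p\text{ of degree at most }n.$$

**Assumption 4.2 (Regular coordinates).** The law of every $Z_j^{(i)}$ is $A$-regular for a fixed $A\ge1$.

A finitely supported law is $A$-regular if its atoms have mass at least $1/A$. A law on $[-b,b]$ is regular if it dominates a fixed multiple of Lebesgue measure on a fixed interval, because the Legendre polynomials of that interval grow at most exponentially on $[-b,b]$. This covers signs, uniform variables, and the clipped Gaussians of IKI's experiments.

**Definition 4.3 (Kernels).** On $\Omega=\{x:\|x\|^2\le b^2d\}$, let
$$\kappa(x,x')=\omega(x)\omega(x')\,h(\langle x,x'\rangle/d),\qquad \omega(x)=e^{-\gamma\|x\|^2/d}.$$
Here $\gamma\ge0$ and $h(u)=\sum_{n\ge0}h_nu^n$ are fixed, all $h_n>0$, and $h(b^2)<\infty$.

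The choice $\gamma=0$ gives inner-product kernels, and $h(u)=e^{2\gamma u}$ with $\gamma>0$ gives the Gaussian kernel. The ball of radius $B$ in $\mathcal H$ consists of the functions
$$f(x)=\omega(x)\sum_{n\ge0}\sqrt{h_n}\,\langle\theta_n,(x/\sqrt d)^{\otimes n}\rangle,\qquad\sum_n\|\theta_n\|_F^2\le B^2, \tag{2}$$
where the $\theta_n$ are symmetric tensors.

### 4.2. Error under changing sampling distributions

The next theorem limits how often a polynomial can be small on all past sampling distributions and large on the current one.

**Theorem 4.4 (Potential inequality).** *Let $\mu$ be a product of $A$-regular laws on $\mathbb R^d$, and let $\nu_1,\dots,\nu_T$ be measures with $0\le\nu_t\le\Lambda\mu$, where $\Lambda\ge1$. Put $\bar\nu_t=\mu+\nu_1+\dots+\nu_t$ and*
$$\ell_t=\sup\{\nu_t(p^2):\deg p\le k,\ \bar\nu_t(p^2)\le1\}.$$
*Then, for all $d$ and $T$,*
$$\sum_{t=1}^T\ell_t\le C_{k,A}\log^{k+1}(e\Lambda T).$$
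*For fixed $k$, this order is attained on the uniform cube when $\Lambda=T$ and $d\ge\log_2T$.*

If $V_t$ is the Gram matrix of a basis of these polynomials in $L^2(\bar\nu_t)$, then $\ell_t=\|V_t^{-1/2}(V_t-V_{t-1})V_t^{-1/2}\|_{\rm op}$. The usual elliptical potential argument (Abbasi-Yadkori, Pál and Szepesvári, 2011) bounds this norm by the trace, and gives $O(d^k\log(e\Lambda T))$.

*Proof sketch.* We multiply $p$ by an orthonormal family of weighted polynomials of degree about $\zeta d$, where $\zeta\asymp1/\log(e\Lambda T)$. Raising this degree by $k$ multiplies the dimension by only about $\zeta^{-k}$. A change of measure with bounded density leaves the family nearly orthonormal on average. Each direction $p$ therefore produces very many directions in the larger space, where the trace bound becomes efficient. See Appendix A. ∎

### 4.3. Minimax regret under independent coordinates

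For $n\ge1$, let $k(n)$ be the largest integer $k$ with $(rd)^k\le n$. Then
$$\rho(n)=\max\bigl\{\sqrt{r^{k(n)}/n},\ d^{-(k(n)+1)/2}\bigr\}\le n^{-1/4},$$
and $k(n)\le1/\tau$ for $n\le T$. The lower bound uses the low-rank covariance of IKI's Case I.

**Theorem 4.5 (Lower bound).** *Let $K\le T$ and $r\ge1+1/\tau$. Fix any joint context law under which each $X^{(i)}$ is uniform on $\{\pm1\}^r\times\{0\}^{d-r}$. Then*
$$R^*(T)\ge cL^{-1}\,T\rho(T/K).$$

**Theorem 4.6 (Matching upper bound).** *Suppose that Assumptions 4.1 and 4.2 hold and $M\le T$. Let $k=k(T/M)$. With the parameters in Appendix B.2, Algorithm 1 satisfies, for every joint context law,*
$$R(T)\le CL^{1+3k/2}\,T\rho(T/M).$$

*Proof sketch.* For the lower bound, we give each arm an independent Gaussian polynomial as its reward. Most arms then have posteriors close to their priors in every round. For the upper bound, each reward is within $\tilde O(d^{-(k+1)/2})$ of a weighted polynomial of degree $k$, with high probability. Theorem 4.4 converts errors on past samples into errors under the current policy. See Appendices B.1 and B.2. ∎

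For $r=d$, the minimax regret in IKI's model is therefore
$$\tilde\Theta\bigl(\sqrt{Kd^kT}\bigr)\ \text{ if }d^{2k}\le T/K\le d^{2k+1},\qquad \tilde\Theta\bigl(Td^{-(k+1)/2}\bigr)\ \text{ if }d^{2k+1}\le T/K\le d^{2k+2}.$$
In particular, sublinear regret is possible with $T/\operatorname{polylog}T$ arms.

**Remark 4.7 (Comparison with existing methods).** One can also give our polynomial approximation to standard algorithms. For $r=d$, their usual analyses yield the following bounds, up to logarithms.

| Method | Bound | At $K=d^2$, $T=d^5$ |
|---|---|---|
| SquareCB | $\sqrt K\,T\rho(T/K)$ | $d^5$ |
| EXP4 on a net (Auer et al., 2002) | $T\rho(T/K^2)$ | $d^{9/2}$ |
| Pointwise confidence intervals | no better than $T/\sqrt d$ | $d^{9/2}$ |
| Explore-then-commit | $\min_N\{KN+T\rho(N)\}$ | $d^{13/3}$ |
| Theorems 4.5 and 4.6 | $T\rho(T/K)$ | $d^4$ |

### 4.4. Lower bound under limited independence

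Let $\lambda_j(P)$ be the $j$-th largest eigenvalue of the integral operator of $\kappa$ on $L^2(P)$. Let $P_0$ be uniform on $\{\pm1\}^d$.

**Theorem 4.8 (Separating example).** *Fix $s\ge1$. Let $d+1$ be a sufficiently large power of two, and let $T=(d+1)^{2s}$. There is a law $P_1$, supported on $\sqrt T$ points of $\{\pm1\}^d$, with the following properties. Constants may depend on $s$.*

*(i) Any $2s$ coordinates are independent uniform signs.*

*(ii) $\lambda_j(P_1)\asymp\lambda_j(P_0)$ for all $j\le\sum_{n\le s}\binom dn$, a range of length $\Theta(\sqrt T)$.*

*(iii) If $2\le K\le\sqrt T$ and all arms see the same context drawn from $P_1$, then*
$$R^*(T)\ge cK^{1/2}T^{3/4}.$$

For $K=2$, both laws have minimax regret $\tilde\Theta(T^{3/4})$, by our lower bounds and SquareCB. For larger $K$, Theorem 4.6 gives $\tilde O(K^{1/4}T^{3/4})$ under $P_0$. Yet $P_1$ has comparable leading eigenvalues and no eigenvalues beyond the first $\sqrt T$. Thus truncating the spectrum can accompany a polynomial increase in regret, and an upper bound on the spectrum cannot replace independence in Theorem 4.6.

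### 4.5. A common reward function

With $M=1$, Theorem 4.6 gives regret $T^{3/4}d^{o(1)}$ whenever $\log K=d^{o(1)}$. The next result identifies when sublinear regret becomes impossible.

**Proposition 4.9 (Threshold for a common reward).** *In the common-reward model, let the contexts be independent and uniform on $\{\pm1\}^d$. Along any sequence with $d\to\infty$ and $T\le d^{1/\tau}$, we have $R^*(T)=o(T)$ if and only if $\log K=o(d)$.*

## 5. Conclusion

For regular independent coordinates, the optimal regret with $K$ arms is $T\rho(T/K)$ up to logarithms, whatever the correlation across arms. Independence of any fixed order does not suffice.

We have not matched the logarithmic factors in the regret, given an efficient algorithm, or treated Matérn and Laplace kernels. Theorem 4.4 fails without regularity (Appendix A.3). We do not know whether Theorem 4.6 does.

## Appendix A. Details of Theorem 4.4

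### A.1. Three lemmas

The first lemma is a standard moment bound.

**Lemma A.1.** *Let $Z_1,\dots,Z_d$ be independent. Let $\varphi_{j,0}=1$, and let $\varphi_{j,n}(Z_j)$ be centered and bounded in absolute value by $D$ for $1\le n\le k$. For $q\ge2$,*
$$\Bigl\|\sum_{|\alpha|\le k}c_\alpha\prod_j\varphi_{j,\alpha_j}(Z_j)\Bigr\|_q\le C_{k,D}\,q^{k/2}\Bigl(\sum_\alpha c_\alpha^2\Bigr)^{1/2}.$$

*Proof.* Group the multi-indices by the ordered list of their nonzero entries. There are at most $2^k$ groups. In a group with $l$ entries, the sum over positions $j_1<\dots<j_l$ is a martingale in $j_l$. Martingale differences satisfy $\|\sum_jD_j\|_q^2\le(q-1)\sum_j\|D_j\|_q^2$ (Rio, 2009). Apply this inequality, bound the last factor by $D$, and induct on $l$. ∎

The second lemma is a normalization in the spirit of Forster (2002).

**Lemma A.2.** *Let $\mu$ be $A$-regular with support $S$, and let $0<\zeta\le1/(4A)$. Let $n$ range over $0\le n<|S|$, and put $\pi_n=\zeta^n/\sum_l\zeta^l$. There is a continuous $w:S\to[1/2,2]$, with $\mu(w)=1$ and $|w-1|\le4A\zeta$, with the following property. If $Q_n$ are the orthonormal polynomials of $w\mu$ and $u_n=\sqrt w\,Q_n$, then on $S$,*
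$$\sum_n\pi_nu_n^2=1,\qquad\sum_{l\le n}u_l^2\le4A^n.$$

*Proof.* Let $\mathcal W=\{w\in C(S):1/2\le w\le2,\ \mu(w)=1\}$, a closed convex set. For $w\in\mathcal W$, regularity gives
$$\sum_{l\le n}Q_l(x)^2=\sup\{p(x)^2:\deg p\le n,\ \mu(wp^2)\le1\}\le2A^n.$$
This proves the second assertion. Since $Q_0=1$, the function $J_w=\sum_n\zeta^nQ_n^2$ takes values in $[1,1+4A\zeta]$. Hence $\Psi(w)=J_w^{-1}/\mu(J_w^{-1})$ lies in $\mathcal W$ and is within $4A\zeta$ of $1$.

By Gram–Schmidt, each $Q_n^2$ depends continuously on $w$. It stays in a bounded subset of a finite-dimensional space, and the series for $J_w$ converges uniformly in $w$ and $x$. So $\Psi$ is continuous and has relatively compact range. Schauder's theorem gives a fixed point. At that point $wJ_w$ is constant, and integration shows that the constant is $\sum_n\zeta^n$. ∎

For $\mu=\bigotimes_j\mu_j$, apply Lemma A.2 in each coordinate with the same $\zeta$, and let $u_\alpha(x)=\prod_ju_{j,\alpha_j}(x_j)$. These functions are orthonormal in $L^2(\mu)$. With $N=\sum_\alpha\zeta^{|\alpha|}$ and $\pi_\alpha=\zeta^{|\alpha|}/N$,
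$$\sum_\alpha\pi_\alpha u_\alpha^2=1\quad\text{on }\operatorname{supp}\mu. \tag{3}$$

Call $(v_\alpha)$ a *Bessel family* if $\|\sum c_\alpha v_\alpha\|_2^2\le\sum c_\alpha^2$ for all finite sums. By duality, this implies $\sum_\alpha\mu(gv_\alpha)^2\le\mu(g^2)$ for all $g$.

**Lemma A.3.** *Let $0<\delta\le1/2$ and $\zeta=\delta/(2000A^2)$. For every bounded measurable $G\ge0$, there is a Bessel family in $L^2(\mu)$ such that*
$$\sum_\alpha\pi_\alpha\,\mu(Gu_\alpha v_\alpha)\ge\|G\|_{2-2\delta}.$$

*Proof.* **One coordinate.** The case $G=0$ is trivial, so assume $\mu(G^2)=1$. Put $\Delta=\mu(|G^2-1|)$. Apply Gram–Schmidt to $Gu_0,Gu_1,\dots$. Let $r_n$ be the norm of the $n$-th residual. Let $v_n$ be the normalized residual, with $v_n=0$ if $r_n=0$. This is a Bessel family, and $\mu(Gu_nv_n)=r_n$.

Let $\Gamma_{ln}=\mu(G^2u_lu_n)$. By (3), $\sum_n\pi_n\Gamma_{nn}=1$. Therefore
$$1-\sum_n\pi_nr_n=\frac12\sum_n\pi_nD_n,\qquad D_n=\Gamma_{nn}+1-2r_n=(\Gamma_{nn}-r_n^2)+(1-r_n)^2.$$
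For $n=0$, we have $\Gamma_{00}=r_0^2$ and $r_0^2-1=\mu((G^2-1)(w-1))$. Thus $D_0\le(4A\zeta\Delta)^2$.

For $n\ge1$, put $\theta=4A^n\Delta$. Every $g\in\operatorname{span}(u_0,\dots,u_n)$ satisfies
$$|\mu(G^2g^2)-\mu(g^2)|\le\Delta\sup g^2\le\theta\mu(g^2).$$
So the block of $\Gamma$ indexed by $0,\dots,n$ is within $\theta$ of the identity in operator norm. If $\theta>1/2$, then $D_n\le2+\theta\le10\theta^2$. If $\theta\le1/2$, then $|r_n^2-1|\le\theta$, and the Schur complement formula gives $\Gamma_{nn}-r_n^2\le\theta^2/(1-\theta)$. In this case $D_n\le3\theta^2$. Since $\pi_n\le\zeta^n$,
$$1-\sum_n\pi_nr_n\le\Delta^2\Bigl(8A^2\zeta^2+80\sum_{n\ge1}(A^2\zeta)^n\Bigr)\le168A^2\zeta\Delta^2\le\frac{\delta\Delta^2}8.$$

On the other hand, $\Delta^2\le\mu((G-1)^2)\,\mu((G+1)^2)=4(1-\mu(G)^2)$, so $\mu(G)\le1-\Delta^2/8$. Hölder's inequality gives $\mu(G^{2-2\delta})\le\mu(G)^{2\delta}$. Hence
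$$\|G\|_{2-2\delta}\le\mu(G)^\delta\le1-\delta\Delta^2/8\le\sum_n\pi_nr_n.$$

**Induction on the dimension.** Write $x=(x',x_d)$. For each $x'$, apply the construction above to $G(x',\cdot)$. The resulting functions $v_n(x_d\mid x')$ are jointly measurable, by the Gram–Schmidt formulas. Define
$$G'(x')=\sum_n\pi_{d,n}\,\mu_d\bigl(G(x',\cdot)\,u_{d,n}\,v_n(\cdot\mid x')\bigr).$$
Then $\|G(x',\cdot)\|_{2-2\delta}\le G'(x')\le\sup G$. Let $(v'_{\alpha'})$ be the family supplied for $G'$ by the induction hypothesis, and set $v_{(\alpha',n)}(x)=v'_{\alpha'}(x')v_n(x_d\mid x')$. Integrating first in $x_d$ gives
$$\Bigl\|\sum_{\alpha',n}c_{\alpha',n}v_{(\alpha',n)}\Bigr\|_2^2\le\sum_n\Bigl\|\sum_{\alpha'}c_{\alpha',n}v'_{\alpha'}\Bigr\|_2^2\le\sum_{\alpha',n}c_{\alpha',n}^2.$$
The series in the lemma converges absolutely, because $\mu(|Gu_\alpha v_\alpha|)\le\sup G$. It equals the corresponding series for $G'$, which is at least $\|G'\|_{2-2\delta}\ge\|G\|_{2-2\delta}$. ∎

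### A.2. Proof of the inequality

Put $L_0=\log(e\Lambda T)$, $\delta=1/(2L_0)$ and $\zeta=\delta/(2000A^2)$. Let $E_n=\operatorname{span}\{u_\alpha:|\alpha|\le n\}$. On $\operatorname{supp}\mu$, this is the space of polynomials of degree at most $n$, multiplied by $\prod_j\sqrt{w_j(x_j)}$. In particular, $pE_n\subset E_{n+k}$ whenever $\deg p\le k$.

**Step 1: a potential on the larger spaces.** Let $V_{n,t}$ be the Gram matrix of $(u_\alpha)_{|\alpha|\le n+k}$ in $L^2(\bar\nu_t)$. Define
$$z_{n,t}=\operatorname{tr}\bigl[V_{n,t}^{-1}(V_{n,t}-V_{n,t-1})\bigr],\qquad z_t=\frac1N\sum_{n\ge0}\zeta^nz_{n,t}.$$
The inequality $1-x\le-\log x$ gives $z_{n,t}\le\log\det V_{n,t}-\log\det V_{n,t-1}$. Also, $V_{n,0}=I$ and $V_{n,T}\preceq(1+\Lambda T)I$. Consequently,
$$\sum_tz_t\le\frac{L_0}N\sum_n\zeta^n\dim E_{n+k}=\frac{L_0}N\sum_\alpha\ \sum_{n\ge\max(0,|\alpha|-k)}\zeta^n\le2L_0\zeta^{-k}. \tag{4}$$

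**Step 2: comparison with one polynomial.** Fix $t$ and a polynomial $p$ with $\deg p\le k$ and $\bar\nu_t(p^2)\le1$. Let $\chi=\operatorname{sgn}(p)\sqrt{d\nu_t/d\mu}$ and $G=\chi p\ge0$. Take the Bessel family that Lemma A.3 supplies for $G$.

For a given $n$, let $(e_l)$ be an orthonormal basis of $E_{n+k}$ in $L^2(\bar\nu_t)$. Then $\sum_l\nu_t(e_l^2)=z_{n,t}$. For $|\alpha|=n$, write $pu_\alpha=\sum_lc_{\alpha l}e_l$, and put
$$b_n=\sum_{|\alpha|=n}\sum_lc_{\alpha l}^2=\sum_{|\alpha|=n}\bar\nu_t(p^2u_\alpha^2).$$
Cauchy–Schwarz and the Bessel property give
$$\sum_{|\alpha|=n}\mu(Gu_\alpha v_\alpha)=\sum_{|\alpha|=n}\sum_lc_{\alpha l}\,\mu(\chi e_lv_\alpha)\le\sqrt{b_nz_{n,t}}.$$
By (3), $N^{-1}\sum_n\zeta^nb_n=\bar\nu_t(p^2)\le1$. Summing with weights $\zeta^n/N$ and applying Cauchy–Schwarz again, we obtain
$$\|G\|_{2-2\delta}^2\le z_t. \tag{5}$$

**Step 3: return to $L^2$.** Suppose that $\ell:=\nu_t(p^2)=\mu(G^2)$ is at least $1/T$. Expand $p$ in products of the orthonormal polynomials of the $\mu_j$. Regularity, Lemma A.1 and $\mu(p^2)\le1$ give $\mu(p^4)\le C$. Thus $\mu(G^4)\le C\Lambda^2$. By Hölder's inequality, $\ell^{1+\delta}\le\mu(G^{2-2\delta})\,\mu(G^4)^\delta$. Hence
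$$\|G\|_{2-2\delta}^2\ge\ell\Bigl(\frac{\ell^2}{\mu(G^4)}\Bigr)^{\delta/(1-\delta)}\ge\ell\,(C\Lambda^2T^2)^{-2\delta}\ge c\ell.$$
Together with (5), this shows that $\ell_t\le1/T+Cz_t$. The theorem's inequality follows from (4), since $\zeta^{-1}=4000A^2L_0$. ∎

### A.3. Detailed examples

**Sharpness.** Let $\mu$ be uniform on the cube and let $n=\lfloor\log_2T\rfloor$. For each $k$-subset $S\subset[n]$, condition $\mu$ on $x_j=1$ for $j\in S$ and $x_j=-1$ for $j\in[n]\setminus S$. The density is at most $T$. Use each of these measures $\lfloor T/\binom nk\rfloor$ times, and use the zero measure in the remaining rounds. The polynomial $\prod_{j\in S}(1+x_j)/2$ equals $1$ under its own measure and $0$ under the others. The $i$-th use therefore has $\ell_t\ge1/(i+1)$. For large $T$, the total is at least $c_k\log^{k+1}T$.

**Failure without regularity.** Let each coordinate equal $0$ with probability $1/d$, and otherwise be uniform on $\{\pm u\}$, where $u^2=d/(d-1)$. Take $T=\Lambda=d$ and $\nu_t=\mu(\cdot\mid x_t=0)$. The quadratic $p=1-x_t^2/u^2$ has $\nu_t(p^2)=1$ and $\bar\nu_t(p^2)=1+t/d$. Hence $\sum_t\ell_t\ge d/2$.

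## Appendix B. Proofs

### B.1. Proof of Theorem 4.5

**The prior.** Write $\rho=\rho(T/K)$, and let $j\le k(T/K)+1$ attain the maximum in (1). Put $m=\binom rj\ge cr^j$ and $\phi(x)=m^{-1/2}(x_S)_{S\subset[r],|S|=j}$. For every arm, $\|\phi(X)\|=1$ and $\mathbb E\phi(X)\phi(X)^\top=I/m$.

Draw independent vectors $\theta_i\sim N(0,I_m)$. On the context support, define
$$f_*^{(i)}=\Delta\langle\theta_i,\phi\rangle,\qquad\Delta=c_1\rho/\sqrt L.$$
The weight $\omega$ is constant on this support. By (2), each function has an extension of norm at most $C\Delta d^{j/2}\|\theta_i\|/\sqrt m$. Let $\mathcal E$ be the event that $\|\theta_i\|\le C_2\sqrt{mL}$ for all $i$. Gaussian concentration gives $\mathbb P(\mathcal E^c)\le Ke^{-(C_2-1)^2L/2}$. We take $C_2$ large and then $c_1$ small. Since $\rho\le d^{-j/2}$, all norms are at most $B$ on $\mathcal E$.

**Most posteriors remain close to the prior.** Fix a policy and a round $t$, and work under the full Gaussian prior. Each variable $W_i=\langle\theta_i,\phi(X^{(i)}(t))\rangle$ is standard normal. Let $\mathcal G$ contain the history, the current contexts and $I(t)$. Given $\mathcal G$, the $\theta_i$ are independent Gaussians with covariances
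$$(I+U_i)^{-1}\succeq I-U_i,\qquad U_i=\frac{\Delta^2}{\sigma^2}\sum_{t'<t:\,I(t')=i}\phi(X^{(i)}(t'))\phi(X^{(i)}(t'))^\top.$$
Thus the $W_i$ are conditionally independent, with laws that we write as $N(y_i,1-v_i)$, where $v_i\ge0$. Since $\mathbb EW_i^2=1$, we have $\mathbb Ey_i^2=\mathbb Ev_i$. The current contexts are independent of the past, so $\mathbb Ev_i\le\mathbb E\operatorname{tr}U_i/m$. Using $\rho^2\le r^jK/T$, we obtain for small $c_1$
$$\sum_i\mathbb E(y_i^2+v_i)\le\frac{2\Delta^2T}{\sigma^2m}\le\frac K{16L}.$$
Call arm $i$ *fresh* if $y_i^2+v_i\le1/(2L)$. By Markov's inequality, more than $K/2$ arms are fresh with probability at least $3/4$. In that case, at least $K/3$ fresh arms differ from $I(t)$.

**A fresh arm often wins.** Let $\bar\Phi$ be the standard normal tail, and define $u$ by $\bar\Phi(u)=1/(4K)$. Then $1\le u\le\sqrt{2L}$. A fresh arm has $|y_i|\le1/u$ and $v_i\le\min(1/2,u^{-2})$. By the usual Mills ratio bounds,
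$$\mathbb P(W_i>u+1/u\mid\mathcal G)\ge\bar\Phi(u+5/u)\ge c/K.$$
So, when more than half the arms are fresh, some unplayed arm exceeds $u+1/u$ with conditional probability at least an absolute constant $c_3>0$. This event is conditionally independent of $W_{I(t)}$.

A union bound gives $\mathbb P(W_{I(t)}\le u)\ge3/4$. With probability at least $1/2$, therefore, more than half the arms are fresh and $W_{I(t)}\le u$. The Bayes regret in round $t$ is thus at least $c_3\Delta/(2u)$.

By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $2\Delta\sqrt{K\,\mathbb P(\mathcal E^c)}$. This is at most $c_3\Delta/(4u)$ for a large absolute $C_2$. Summing over $t$, some instance in $\mathcal E$ has regret at least $cT\Delta/\sqrt L=cc_1T\rho/L$. ∎

### B.2. Proof of Theorem 4.6

**Lemma B.1.** *Fix $k\ge0$. Let $X$ satisfy Assumption 4.1(ii)–(iii), and let $\|f\|_{\mathcal H}\le B$. There is a polynomial $p$ of degree at most $k$, with $\sup_\Omega|p|\le C$, such that for every even $q\ge2$,*
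$$\|f(X)-\omega(X)p(X)\|_q\le Cq^{k+1/2}d^{-(k+1)/2}.$$

*Proof.* Put $U=X/\sqrt d=\Gamma Z$, where $\Gamma=(\Sigma/d)^{1/2}$, so that $\|U\|\le b$. In the variable $y=x/\sqrt d$, split the series in (2) as $P+G$, where $P$ contains the degrees up to $2k+1$.

The tail $G$ has norm at most $B$ for the kernel $h_>(\langle y,y'\rangle)$, where $h_>(u)=\sum_{n\ge2k+2}h_nu^n$. For $|u|\le b^2$, we have $|h_>(u)|\le C|u|^{2k+2}$. Let $\Phi$ be a feature map of this kernel, and let $U'=\Gamma Z'$ be an independent copy of $U$. Then
$$\mathbb EG(U)^q\le B^q\|\mathbb E\Phi(U)^{\otimes q}\|=B^q\bigl(\mathbb Eh_>(\langle U,U'\rangle)^q\bigr)^{1/2}.$$
Given $Z'$, the variable $\langle U,U'\rangle=Z^\top\Sigma Z'/d$ is sub-Gaussian with variance proxy $b^4/d$. Hence $\|G(U)\|_q\le C(q/d)^{(k+1)/2}$.

It remains to approximate $P$. Give a polynomial $\sum_{n\le2k+1}\langle p_n,y^{\otimes n}\rangle$, with symmetric $p_n$, the norm $(\sum_n\|p_n\|_F^2)^{1/2}$. Then $\|P\|\le C$. Define $\mathcal Tg(y)=\mathbb Eg(y+U)$. The binomial formula and $\|U\|\le b$ give $\|\mathcal T\|\le C$. Since $I-\mathcal T$ lowers the degree, $\mathcal T^{-1}=\sum_{l\le2k+1}(I-\mathcal T)^l$ also has norm at most $C$.

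Write $\mathcal TP=P_1+P_2$, where $P_1$ contains the degrees up to $k$. Set $p(x)=(\mathcal T^{-1}P_1)(x/\sqrt d)$. This polynomial has degree at most $k$ and is bounded by $C$ on $\Omega$. The remainder is $\mathcal T^{-1}P_2$. Since $\|\Gamma\|_{\rm op}\le d^{-1/2}$,
$$P_2(\Gamma z)=\sum_{k<|\alpha|\le2k+1}c_\alpha z^\alpha,\qquad\sum_\alpha c_\alpha^2\le Cd^{-(k+1)}.$$
Substituting $y=\Gamma z$ turns $\mathcal T$ into averaging over translation by $Z$, which acts separately on the coordinates. Therefore
$$(\mathcal T^{-1}P_2)(\Gamma z)=\sum_\alpha c_\alpha\prod_j\varphi_{j,\alpha_j}(z_j),$$
where the Appell polynomial $\varphi_{j,n}$ is defined by $\mathbb E\varphi_{j,n}(z+Z_j)=z^n$. Setting $z=0$ shows that $\varphi_{j,n}(Z_j)$ is centered for $n\ge1$. It is bounded by $C$, by the one-dimensional case of the bound on $\mathcal T^{-1}$. Lemma A.1, applied with degree $2k+1$, and $\omega\le1$ finish the proof. ∎

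**Parameters.** Let the constant $F$ bound both $\sup_\Omega|f|$ and $\sup_\Omega|p|$ in Lemma B.1. Let $\Omega_a$ be the intersection of $\Omega$ with the known subspace for label $a$. Take $\mathcal F_a$ to be a minimal $1/T$-net, in the supremum norm on $\Omega_a$, chosen from
$$\{\omega p:\deg p\le k,\ \sup\nolimits_{\Omega_a}|p|\le F\}.$$
The volume bound gives $\log|\mathcal F_a|\le Cr^kL$. Set
$$\eta=\frac1{32F^2+8\sigma^2},\qquad H=\log\bigl(KT^2\max_a|\mathcal F_a|\bigr),\qquad\epsilon=C_1L^{k+1/2}d^{-(k+1)/2}+\frac1T.$$

Write $f_{*,a}$ for the reward function of label $a$. Apply Lemma B.1 and Markov's inequality with an even $q\in[2L,2L+2]$. For large $C_1$, there is $f_{\circ,a}\in\mathcal F_a$ whose error $e_a=f_{*,a}-f_{\circ,a}$ satisfies $\mathbb P(|e_a(X)|>\epsilon)\le(KT)^{-2}$. Thus
$$\mathbb E\max_i|e_{a(i)}(X^{(i)})|\le\epsilon+2F/T\le C\epsilon. \tag{6}$$
With probability at least $1-1/T$, the error is at most $\epsilon$ at all $KT$ observed contexts.

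**Confidence sets.** Let $\mu_a$ be the law of $Z^{(i)}$ for arms with label $a$. Conditionally on the history before round $t$, define
$$\nu_{t,a}(E)=\mathbb P_t\bigl(a(I(t))=a,\ Z^{(I(t))}(t)\in E\bigr).$$
Whatever the correlation across arms, $\nu_{t,a}\le K\mu_a$ and $\sum_a\nu_{t,a}(1)=1$. We regard functions of $x$ as functions of $z$, which does not increase polynomial degrees.

Fix $a$ and $f\in\mathcal F_a$, and put $g=f-f_{\circ,a}$. The argument of $\psi$ in a summand of $S_{t,a}(f_{\circ,a},f)$ is $U=\eta[2g(e_a+\xi)-g^2]$. Averaging over the noise gives
$$\mathbb E_\xi U\le2\eta e_a^2-\eta g^2/2,\qquad\tfrac12\mathbb E_\xi U^2\le\eta^2g^2(8F^2+2\sigma^2)=\eta g^2/4.$$
It follows that $\mathbb E_\xi e^{\psi(U)-2\eta e_a^2}\le e^{-\eta g^2/4}\le1-\eta g^2/8$. Averaging also over the current contexts shows that
$$\exp\Bigl(S_{t,a}(f_{\circ,a},f)-2\eta\sum_{(x,y)\in D_{t,a}}e_a(x)^2+\frac\eta8\sum_{t'<t}\nu_{t',a}(g^2)\Bigr)$$
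is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-2/T$,
$$S_{t,a}(f_{\circ,a},f)\le\beta_{t,a}-\frac\eta8\sum_{t'<t}\nu_{t',a}\bigl((f-f_{\circ,a})^2\bigr)\quad\text{for all }t,a,f.$$
On this event, $f_{\circ,a}\in\mathcal C_{t,a}$. Antisymmetry of $S_{t,a}$ gives $S_{t,a}(f_{\circ,a},f_{t,a})\ge-\beta_{t,a}$. So $g_{t,a}=f_{t,a}-f_{\circ,a}$ satisfies
$$\sum_{t'<t}\nu_{t',a}(g_{t,a}^2)\le16\beta_{T,a}/\eta.$$

Now $g_{t,a}/\omega$ is a polynomial of degree at most $k$, bounded by $2F$, and $e^{-\gamma b^2}\le\omega\le1$. Its squared norm under $\mu_a+\sum_{t'\le t}\nu_{t',a}$ is therefore at most $C\beta_{T,a}$. Apply Theorem 4.4 along the realized sequence, with $\Lambda=K$:
$$\sum_a\sum_t\nu_{t,a}(g_{t,a}^2)\le CL^{k+1}\sum_a\beta_{T,a}\le CL^{k+1}(MH+T\epsilon^2). \tag{7}$$

**Regret.** For $\mathbf f=(f_a)_a$, let $W(\mathbf f)=\mathbb E\max_if_{a(i)}(X^{(i)})$. By Hoeffding's inequality, with probability at least $1-1/T$, its empirical version from the first $t-1$ rounds has error at most $F\sqrt{2MH/(t-1)}$, for all $2\le t\le T$ and all $\mathbf f\in\prod_a\mathcal F_a$. On the intersection of our events, Step 2 of the algorithm gives
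$$W(\mathbf f_\circ)\le W(\mathbf f_t)+C\sqrt{MH/t}.$$
By Step 3, $W(\mathbf f_t)$ is the conditional mean of the predicted reward of the played arm. Using (6) twice, the conditional regret in round $t$ is at most
$$C\epsilon+C\sqrt{MH/t}+\sum_a\nu_{t,a}(|g_{t,a}|).$$
Sum over $t$, and apply Cauchy–Schwarz with $\sum_{t,a}\nu_{t,a}(1)=T$ and (7). The failure events contribute at most $6F$. We obtain
$$R(T)\le C\sqrt{TL^{k+1}\bigl(Mr^kL+TL^{2k+1}d^{-(k+1)}\bigr)}\le CL^{1+3k/2}\,T\rho(T/M).\qquad∎$$

### B.3. Proof of Theorem 4.8

We use the following facts about dual binary BCH codes, written as sign vectors (MacWilliams and Sloane, 1977, Chapter 9). For fixed $s$ and a large power of two $d+1$, there is a subgroup $\mathcal D\subset\{\pm1\}^d$ of size $m=(d+1)^s$ whose uniform law is $2s$-wise independent. By the Carlitz–Uchiyama bound, distinct elements satisfy
$$|\langle x,x'\rangle|\le(2s-2)\sqrt{d+1}+1. \tag{8}$$
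Let $P_1$ be uniform on $\mathcal D$. This gives (i).

**Proof of (ii).** The weight $\omega$ is constant on the cube. Under either law, $\mathbb E_{x'}(\langle x,x'\rangle/d)^{2s}\le Cd^{-s}$ for every $x$ in the cube. By the row-sum bound, the terms of $h$ of degree at least $2s$ define a positive operator of norm at most $Cd^{-s}$.

The remaining kernel has the form $\sum_{|S|<2s}c_{|S|}x_Sx'_S$, with nonnegative coefficients. The term $h_nu^n$ gives $c_n\ge cd^{-n}$. Evaluation at $x=x'$ gives $c_n\le Cd^{-n}$.

Call two sets equivalent if their characters agree on $\mathcal D$. Inequivalent characters are orthogonal under $P_1$. By (i), distinct equivalent sets have symmetric difference larger than $2s$. So the sets of size at most $s$ are pairwise inequivalent. For $n>s$, two equivalent $n$-sets cannot share $n-s$ elements, so a class contains at most $d^{n-s}$ of them. The terms with $s<|S|<2s$ therefore have operator norm at most $Cd^{-s}$ under either law.

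Under both laws, the operator is thus the sum of two positive operators. The first has nonzero eigenvalues $(c_{|S|})_{|S|\le s}$, all at least $cd^{-s}$. The second has norm at most $Cd^{-s}$. Weyl's inequality gives (ii).

**Proof of (iii).** By (8), the matrix with entries $(\langle x,x'\rangle/d)^{2s+1}$, for $x,x'\in\mathcal D$, has unit diagonal and absolute off-diagonal row sums $O(d^{-1/2})$. All other terms of $h$ contribute positive semidefinite matrices. Hence the Gram matrix of $\kappa$ on $\mathcal D$ is at least $c_0I$ for a constant $c_0>0$. Every vector $v\in\mathbb R^{\mathcal D}$ therefore has an interpolant of squared norm at most $\|v\|^2/c_0$.

Choose $g:\mathcal D\to[K]$ uniformly among the maps whose fibers have size at most $\lceil2m/K\rceil\le3m/K$. On $\mathcal D$, set
$$f_*^{(i)}(x)=\Delta\,\mathbf 1\{g(x)=i\},\qquad\Delta^2=c_1K/m.$$
These rewards are admissible when $3c_1\le c_0B^2$.

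Fix $x\in\mathcal D$. Condition on the values of $g$ away from $x$ and on the context sequence, in which $x$ occurs $n_x$ times. Fewer than $K/2$ fibers are already full. So $g(x)$ is uniform on a set $J$ with $|J|>K/2$, and in particular $|J|\ge2$.

Let $N_i$ count the plays of arm $i$ at $x$. Let $\mathbb E_i$ refer to $g(x)=i$, and let $\mathbb E_0$ refer to the environment with all means zero at $x$. The Kullback–Leibler divergence of the latter from the former is $\Delta^2\mathbb E_0N_i/(2\sigma^2)$. As in Auer et al. (2002), the inequalities of Pinsker and Jensen give
$$\frac1{|J|}\sum_{i\in J}\mathbb E_iN_i\le\frac{n_x}2+\frac\Delta{2\sigma}\,n_x\sqrt{\frac{2n_x}K}.$$
Since $T=m^2$, we have $\mathbb En_x=m$ and $\mathbb En_x^{3/2}\le(m^2+m)^{3/4}\le2m^{3/2}$. The right side has expectation at most $m/2+m\sqrt{2c_1}/\sigma$, which is at most $3m/4$ for small $c_1$. Each context therefore causes at least $m/4$ expected mistakes. The Bayes regret is at least $\Delta m^2/4=cK^{1/2}T^{3/4}$. ∎

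### B.4. Proof of Proposition 4.9

Apply Lemma B.1 with $k=0$ and an even $q\asymp\log K$. On the cube, $\omega p$ is a constant, and
$$\mathbb E\max_i|f_*(X^{(i)})-\omega p|\le CK^{1/q}\sqrt{q/d}.$$
Every policy thus has regret at most $CT\sqrt{(\log K)/d}$. This proves sufficiency.

For necessity, pass to a subsequence on which $\log K\ge\alpha d$ for some $\alpha>0$. Fix an even integer $n>1/\tau$. For $v$ uniform on the cube, let $f_v(x)=c_1(\langle v,x\rangle/d)^n$ on the cube. By (2), this reward is admissible for small $c_1$.

By Cramér's theorem, there is $\alpha'>0$ such that $\mathbb P(\langle v,X\rangle\ge\alpha'd)\ge e^{-\alpha d/2}$ for large $d$. The contexts are independent and $f_v\ge0$, so the expected optimal reward is at least $c_1(\alpha')^n-o(1)$.

For every $x$, we have $\mathbb E_vf_v(x)^2\le Cd^{-n}$. Under the zero reward function, the played contexts are independent of $v$. The mean of $f_v$ at a played context is then $O(d^{-n/2})$. Moreover, the average divergence of this environment from the one with reward $f_v$ is at most $CTd^{-n}=o(1)$. By Pinsker's inequality, the learner's Bayes reward is $o(1)$, uniformly over the rounds. Hence $R^*(T)\ge cT$ along the subsequence, for a constant depending on $\alpha$. ∎

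## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- N. Abe, A. Biermann and P. Long (2003). Reinforcement learning with immediate rewards and linear hypotheses. *Algorithmica*.
- A. Agarwal, M. Dudík, S. Kale, J. Langford and R. Schapire (2012). Contextual bandit learning with predictable rewards. arXiv:1202.1334.
- P. Amortila, T. Cao and A. Krishnamurthy (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
- J.-Y. Audibert and O. Catoni (2011). Robust linear least squares regression. *Annals of Statistics*.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- J. Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*.
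- D. Foster and A. Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*.
- S. Iwazaki, J. Komiyama and M. Imaizumi (2025). High-dimensional nonparametric contextual bandit problem. arXiv:2505.14102.
- C. Jin, Q. Liu and S. Miryoosefi (2021). Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- T. Lattimore, C. Szepesvári and G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- T. Liang, A. Rakhlin and X. Zhai (2020). On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*.
- W. Lu, H. Zhang, Y. Li, M. Xu and Q. Lin (2023). Optimal rate of kernel regression in large dimensions. arXiv:2309.04268.
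- F. MacWilliams and N. Sloane (1977). *The Theory of Error-Correcting Codes*. North-Holland.
- D. Maran and C. Szepesvári (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
- E. Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*.
- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
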